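\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vs}{\bm{s}}
\newcommand{\mL}{\bm{\Lambda}}
\newcommand{\Win}{\bm{W}_{\mathrm{in}}}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\title{Polynomial Evaluation for Injective Linear Recurrences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diagonal linear recurrent neural network (RNN) can store its whole input in
its last hidden state. Ding, Orvieto, He and Hofmann showed that, for sequences
of $K+1$ vectors in $\R^d$, this is possible with $(K+1)d$ hidden units in
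general and with $d$ units when the features are countable. Their proof uses a
separate construction for each case, Vandermonde determinants, and a geometric
argument about a curve and a union of hyperplanes. We prove both statements in a
few lines from one construction: the entries of the input are the coefficients
of a single polynomial, and each hidden unit evaluates it at a point. Both
statements then follow because a nonzero polynomial has no more roots than its
degree. The same proof lowers the width in the countable case from $d$ to $1$.
\end{abstract}

\section{Introduction}

Graph neural networks summarize the surroundings of a node in a vector of fixed
size, and their ability to tell graphs apart depends on how much this summary
loses. Expressiveness results for such networks therefore usually rest on the
injectivity of an aggregation step \citep{xu2019}. In the GRED model of
\citet{ding2024}, the nodes at each distance from a target are pooled into one
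vector, and a diagonal linear RNN \citep{orvieto2023} reads the resulting
sequence. The main theorem of that paper (Theorem~4.1 there) says that this RNN
can be made injective, and its comparison of GRED with message passing is
derived from it.

The theorem has two parts, one for arbitrary real features and one for countable
feature sets. The original proof builds a different network for each. In both it
splits the input into $d$ scalar channels and treats them separately. The first
part is then settled by a determinant, and the second by a longer argument
involving null sets, the moment curve, a determinant and continuity.

The proof becomes shorter if the channels are not separated. Write the $(K+1)d$
numbers of the input in one list, and let $p$ be the polynomial with these
coefficients. A hidden unit with input weights $(1,t,\dots,t^{d-1})$ and
eigenvalue $t^d$ finishes in the state $p(t)$. Two different inputs can therefore
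collide for fewer than $(K+1)d$ values of $t$. For arbitrary features, we use at
least $(K+1)d$ different values. For countable features, only countably many
values cause any collision at all, and we use any other one.

This note makes two contributions:
\begin{itemize}
  \item We prove the full theorem of \citet{ding2024} with one construction and
  one count of roots, without determinants, measure theory or geometry.
  \item We obtain the optimal widths from the same construction: one unit for
  countable features, and $\lceil (K+1)d/2\rceil$ complex units for unrestricted
  features.
\end{itemize}

\section{Related Work}

We discuss the earlier injectivity proofs for linear recurrences, similar results
for multisets, and the classical sources of our construction.

\paragraph{Lossless linear RNNs.}
\citet{orvieto2024} recover a scalar input sequence from the state of a diagonal
RNN by inverting a Vandermonde matrix, and handle vector inputs with one RNN per
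channel. \citet{ding2024} follow this route for arbitrary features and add the
countable case. Theirs is the only earlier proof of the full statement that we
know. A shift register also stores its input exactly (see \citealp{dobson2026},
for a recent version), but a nonzero nilpotent shift is not diagonalizable, so it
does not give the theorem directly.

\paragraph{Avoiding bad parameters.}
The closest precedent for our countable case is the fixed-size
ordinally-forgetting encoding of \citet{zhang2015}, which runs the recurrence
$\bm{z}_k=\alpha\bm{z}_{k-1}+\bm{e}_k$ on one-hot vectors. In a proof they credit
to Barlas Oguz, they exclude the ambiguous values of $\alpha$ by counting roots
of polynomials. We use the same idea. Their result concerns a finite vocabulary
with one hidden unit per word, while the theorem here allows any countable subset
of $\R^d$. For multisets over a countable alphabet, one real coordinate is known
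to suffice \citep{xu2019,amir2023}. \citet{bravo2024} give a short proof that
one-dimensional message passing matches the Weisfeiler--Leman test, also by
discarding countably many values of one parameter.

\paragraph{Polynomial encodings.}
Our other ingredients are classical too. Evaluating a polynomial by a linear
recurrence is Horner's rule. Merging two indices $(k,j)$ into the exponent $kd+j$
is Kronecker substitution \citep{kronecker1882}. Encoding a list by the values of
its polynomial is the construction of \citet{reed1960}. What we add is the
observation that a diagonal RNN computes this encoding for vector inputs, and
that both parts of the theorem can be read off from it.

\section{Architecture}
\label{sec:arch}

We first fix notation and then describe the parameters used throughout.

\paragraph{Preliminaries.}
Let $d\ge1$ and $K\ge0$, put $n=(K+1)d$, and let $\cX\subseteq\R^d$ be a set of
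features. An input is a sequence of at most $K+1$ elements of $\cX$. As in
\citet{ding2024}, it is padded on the right with zero vectors, so that it becomes
an element $\vx=(\vx_0,\dots,\vx_K)$ of
\[
  \cS=(\cX\cup\{\bm{0}\})^{K+1}\subseteq(\R^d)^{K+1}.
\]
The coordinates of $\vx_k$ are denoted $x_{k,0},\dots,x_{k,d-1}$. The word
``countable'' includes finite.

A diagonal linear RNN of width $d_s$ has a diagonal matrix
$\mL\in\C^{d_s\times d_s}$ and a matrix $\Win\in\C^{d_s\times d}$ as parameters.
From $\vs_{-1}=\bm{0}$ it computes $\vs_k=\mL\vs_{k-1}+\Win\vx_{K-k}$ for
$k=0,\dots,K$, so its last state is
\begin{equation}
  \label{eq:unroll}
  R(\vx)=\vs_K=\sum_{k=0}^{K}\mL^k\Win\vx_k .
\end{equation}
The padding is read first and leaves the state at zero. Thus $R(\vx)$ is also the
last state reached on the unpadded sequence.

\paragraph{Evaluation layer.}
Given points $t_1,\dots,t_{d_s}\in\C$, we set
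\begin{equation}
  \label{eq:params}
  \mL=\diag\bigl(t_1^d,\dots,t_{d_s}^d\bigr),
  \qquad
  \text{row $i$ of }\Win=\bigl(1,t_i,\dots,t_i^{d-1}\bigr).
\end{equation}
The input weights assign the powers $0,\dots,d-1$ to the coordinates of the
current vector. Each later step raises these powers by $d$, which makes room for
the next vector.

\section{Expressiveness Analysis}
\label{sec:expr}

The following is Theorem~4.1 of \citet{ding2024}, with their hypothesis
$d_s\ge d$ in the countable case relaxed to $d_s\ge1$.

\begin{theorem}[Injectivity of linear RNNs]
\label{thm:main}
Let $\cX\subseteq\R^d$, and let $R$ be the map \eqref{eq:unroll}.
\begin{enumerate}
  \item[(a)] If $d_s\ge(K+1)d$, there are $\mL,\Win$ for which $R$ is injective
  on all of $(\R^d)^{K+1}$. It thus maps every set of padded sequences
  bijectively onto its image. When $d_s=(K+1)d$, this $R$ is a bijection from
  $(\R^d)^{K+1}$ onto $\R^{d_s}$.
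  \item[(b)] If $\cX$ is countable, then for every $d_s\ge1$ there are $\mL,\Win$
  for which $R$ is injective on $\cS$.
\end{enumerate}
In both parts the parameters can be taken real, with all eigenvalues in $(0,1)$.
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof. ``Bijective'' in the
original statement has to be understood as in (a): for $d_s\ge n$, a real-linear
map on an $n$-dimensional space cannot be onto $\C^{d_s}$. As in the original,
injectivity refers to padded sequences. If $\bm{0}\notin\cX$, different sequences
remain different after padding, so the last state also determines the length.

The proof shows that unit $i$ of the layer \eqref{eq:params} outputs
$p_{\vx}(t_i)$, where $p_{\vx}(t)=\sum_{k,j}x_{k,j}t^{kd+j}$. This identity has
two further consequences, neither of which is needed for the theorem. First, one
network can serve all lengths:

\begin{corollary}[One unit for all lengths]
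Let $\cX$ be countable with $\bm{0}\notin\cX$, and let $d_s=1$. For all but
countably many $t_1\in(0,1)$, the last state of the layer \eqref{eq:params} is an
injective function on the set of all finite sequences over $\cX$. If all features
have rational coordinates, every transcendental $t_1\in(0,1)$ has this property.
\end{corollary}

\begin{proof}
There are countably many finite sequences, and they have distinct polynomials
because $\bm{0}\notin\cX$. The differences of distinct polynomials in this family
have countably many roots in total, and any other $t_1$ works. For rational
features, all these roots are algebraic.
\end{proof}

Second, a non-real point counts twice, which gives the exact width for
unrestricted features:

\begin{corollary}[Optimal width]
There are complex parameters $\mL,\Win$ that make $R$ injective on $(\R^d)^{K+1}$
if and only if $2d_s\ge(K+1)d$.
\end{corollary}

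\begin{proof}
The map $R$ is real-linear from dimension $n$ to real dimension $2d_s$, so
$2d_s\ge n$ is necessary. If it holds, take distinct $t_i$ in the open upper half
of the unit disk. When $R(\vx)=R(\vy)$, the real polynomial $p_{\vx}-p_{\vy}$ has
degree below $n$ and vanishes at the $2d_s\ge n$ distinct points
$t_i,\overline{t_i}$. It is therefore zero, and $\vx=\vy$.
\end{proof}

We finish by comparing the two proofs of Theorem~\ref{thm:main}. In the countable
case, \citet{ding2024} need the curve $\lambda\mapsto(1,\lambda,\dots,\lambda^K)$
to leave a countable union of hyperplanes. They argue from the facts that it is
smooth, avoids the origin and spans $\R^{K+1}$. The conclusion is true, but these
facts alone do not imply it: a smooth curve in $\R^3$ can travel in one
coordinate plane, run along an axis, and continue in another coordinate plane.
The missing step, that the curve meets each hyperplane finitely often, follows
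from their Vandermonde computation or from a root count as in \citet{zhang2015}.
So repaired, their proof still has two constructions, each with a reduction to
scalar channels. Ours has one construction and no such reduction, and a single
root count does the work of both determinants and of the geometric argument.

\section{Conclusion}

With the parameters \eqref{eq:params}, a diagonal linear RNN evaluates the
polynomial whose coefficients are its input. This gives both parts of the
injectivity theorem behind GRED, along with the smallest possible widths. Like
the original theorem, our results assume exact arithmetic. They make no claim
about numerical conditioning or about the parameters found by training.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

\begin{proof}
Use the parameters \eqref{eq:params} with $t_1,\dots,t_{d_s}\in(0,1)$. By
\eqref{eq:unroll}, the $i$-th coordinate of the last state is
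\[
  R(\vx)_i=\sum_{k=0}^{K}t_i^{kd}\sum_{j=0}^{d-1}t_i^{\,j}x_{k,j}=p_{\vx}(t_i),
  \qquad\text{where}\quad
  p_{\vx}(t)=\sum_{k=0}^{K}\sum_{j=0}^{d-1}x_{k,j}\,t^{kd+j}.
\]
The exponents $kd+j$ take each of the values $0,\dots,n-1$ exactly once. So for
$\vx\ne\vy$, the polynomial $p_{\vx}-p_{\vy}$ is nonzero of degree less than $n$,
and it has fewer than $n$ roots.\footnote{If a nonzero polynomial $q$ has a root
$a$, then $q(t)=(t-a)q_1(t)$, and every other root of $q$ is a root of $q_1$. By
induction, $q$ has at most $\deg q$ roots.} We have $R(\vx)\ne R(\vy)$ as soon as
some $t_i$ is not among these roots.

\paragraph{Bijective mapping.}
If $d_s\ge n$, take the $t_i$ distinct. For any $\vx\ne\vy$ they cannot all be
roots, so $R$ is injective. If $d_s=n$, then $R$ is an injective linear map
between real spaces of dimension $n$, so it is onto $\R^{d_s}$.

\paragraph{Injective mapping.}
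If $\cX$ is countable, there are countably many pairs $\vx\ne\vy$ in $\cS$, and
hence countably many roots in total. Take $t_1\in(0,1)$ different from all of
them, and choose the other $t_i$ arbitrarily. Then $R$ is injective on $\cS$.
\end{proof}

\end{document}
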